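\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\db}{\bar{\mathbf{d}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
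\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\mXi}{\bm{\Xi}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Met}{\mathfrak{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{C-FLEET: The Exact Round Complexity of Fully Decentralized\\ Federated Learning with Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully decentralized federated learning (FL) admits a linear speedup for convergence under arbitrary data heterogeneity, as Zhang et al.\ showed with NET-FLEET. Later work reduced the required number of communication rounds to within a logarithmic factor of the known lower bound, and left open whether that factor is needed. In this paper, we determine the worst-case number of rounds up to absolute constants. Consider $m$ workers with $L$-smooth nonconvex losses, gradient variance $\sigma^2$, initial gap $\Delta$, and $K$ stochastic gradients per worker per round. Let $1-\lambda$ be the spectral gap of the network and $\tau=\min\{m,(1-\lambda)^{-1/2}\}$. For $\lambda\ge 1/e$, finding an $\epsilon^2$-stationary point takes
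\[
\Theta\left(\frac{L\Delta\sigma^2}{mK\epsilon^4}+\frac{L\Delta\tau}{\epsilon^2}\ln\Big(e+\frac{\sigma^2}{K\tau^2\epsilon^2}\Big)+\tau\ln\frac{em}{\tau}\right)
\]
rounds, and we give the corresponding formula for every $\lambda\in(0,1)$. The upper bound is attained by an algorithm called C-FLEET and contains no measure of heterogeneity. The lower bound holds for all randomized algorithms with unlimited message sizes. It shows that the previous lower bound cannot be attained in general. We also obtain the exact order of the number of rounds at which linear speedup begins.
\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), $m$ workers train a common model while each keeps its own data \cite{mcmahan}. The training problem is
\begin{align}\label{eq:problem}
\min_{\x\in\Rb^p} f(\x)\triangleq\frac1m\sum_{i=1}^m f_i(\x),\qquad f_i(\x)\triangleq\Eb_{\zeta\sim\mathcal D_i}[f_i(\x;\zeta)],
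\end{align}
where the distributions $\mathcal D_i$ may be unrelated to one another. In \emph{fully decentralized} FL there is no server. In each of $S$ rounds, a worker computes $K$ stochastic gradients and then communicates with its neighbors in a graph.

Zhang et al.\ \cite{netfleet} proposed NET-FLEET for this setting. Their main theorem assumes only smoothness, bounded variance, and an objective that is bounded below. It gives the \emph{linear speedup} rate $O(1/\sqrt{mKS})$ when $K=S^{1/3}/m$, that is, after $S=m^3K^3$ rounds. The known lower bound \cite{lu,yuan} would allow linear speedup after about $mK/(1-\lambda)$ rounds, where $1-\lambda$ is the spectral gap, and the best known algorithms match this up to logarithmic factors. Two difficulties stand in the way of an exact answer:

\begin{itemize}
\item[(C1).] \textbf{Noise Averaging:} A constant-factor contraction of the workers' disagreement per step is enough to correct for heterogeneity. Linear speedup also requires each worker's noise to be averaged with that of many others. Existing methods either mix almost exactly at every step, which costs a logarithm of $m$, or pay a term that is polynomial in the noise level.
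\item[(C2).] \textbf{Interaction of Noise and Topology:} The lower bounds of \cite{lu,yuan} add a statistical term that ignores the graph to a communication term that ignores the noise. They cannot detect a cost that appears only when both are present.
\end{itemize}

This leads to the following question: \emph{Under the assumptions of NET-FLEET, how many rounds are necessary and sufficient, up to absolute constants, to reach a given accuracy?} We answer it in the worst case over networks of a given size and spectral gap. Our contributions are as follows:

\begin{itemize}
\item We propose \emph{\underline{C}lustered FLEET} (C-FLEET). It combines gradient-corrected local updates with a mixing step that averages inside small clusters and then runs accelerated gossip. We show that the noise enters its convergence bound through the \emph{Frobenius} norm of the mixing matrix, which the clusters reduce at little cost. The resulting round complexity (Theorem~\ref{thm:upper}) improves on NET-FLEET and on the later bounds in Table~\ref{tab:compare}. It does not depend on the heterogeneity, even at the initial point.
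\item We prove a matching lower bound for all $m\ge2$, $K\ge1$, $\sigma\ge0$ and $\lambda\in(0,1)$ (Theorem~\ref{thm:lower}). It applies to all randomized algorithms. It can exceed the bound of \cite{lu,yuan} by a factor of order $\ln m$, so no algorithm attains that bound in general.
\item We locate the onset of linear speedup (Corollary~\ref{cor:speedup}). For $1/e\le\lambda\le1-m^{-2}$ and fixed $L,\Delta,\sigma$, it occurs after
\[
\Theta\left(\frac{mK}{1-\lambda}\,\ln^2\big(em\sqrt{1-\lambda}\big)\right)
\]
rounds. In particular, $K$ may grow linearly in $S$, compared with $S^{1/3}$ in \cite{netfleet}.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:algorithm} defines the model and the algorithm. Section~\ref{sec:analysis} states the results and the key lemmas, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

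\section{Related Work}\label{sec:related}

We group the relevant literature into methods with local updates, methods with accelerated communication, and lower bounds. Table~\ref{tab:compare} lists the closest results.

\smallskip
\textbf{1) FL with Local Updates and Heterogeneous Datasets:}
With a server, SCAFFOLD \cite{scaffold} removes the effect of heterogeneity through control variables and separate local and global step-sizes. Without a server, local decentralized SGD was analyzed under a gradient dissimilarity condition in \cite{koloskova}. NET-FLEET \cite{netfleet} avoids that condition through a recursive gradient correction. K-GT \cite{kgt} and LED \cite{led} allow any number of local updates. LMT \cite{lmt} adds momentum tracking and loopless Chebyshev acceleration. It needs $O(L\Delta/(\epsilon^2\sqrt{1-\lambda}))$ rounds, with no logarithm, once $K$ is of order $\sqrt{1-\lambda}\,\sigma^2/\epsilon^2$. For smaller $K$, its bound has an extra term that is polynomial in $\sigma/\epsilon$.

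\smallskip
\textbf{2) Near-Optimal Decentralized Algorithms:}
Chebyshev gossip was used to obtain optimal decentralized convex methods in \cite{scaman}. For stochastic nonconvex problems, Lu and De Sa \cite{lu} proposed DeFacto, which averages exactly at every step, and DeTAG, which combines gradient tracking with accelerated gossip. DeTAG and MG-DSGD \cite{yuan} match the known lower bound up to logarithmic factors, given a bound on the heterogeneity. Recent near-optimal results cover unequal variances \cite{chen}, heavy-tailed noise \cite{wang}, and bandwidth constraints \cite{tyurin26}.

\smallskip
\textbf{3) Lower Bounds:}
Lu and De Sa \cite{lu} proved the lower bound in Table~\ref{tab:compare} for $\lambda=\cos(\pi/m)$, and Yuan et al.\ \cite{yuan} extended it to $\lambda\le\cos(\pi/m)$. Both results are stated for zero-respecting algorithms. The work \cite{lu} also proves $\Omega(L\Delta D/\epsilon^2)$ on a particular graph of diameter $D$. That bound does not yield our logarithm, because it is false on expanders: for $\sigma=0$, Theorem~\ref{thm:upper} needs only $O(L\Delta/\epsilon^2+\ln m)$ rounds there.

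Our hard functions are built from known parts. We use the chain, the random rotation and the soft projection of Carmon et al.\ \cite{carmon}, the Bernoulli masking of Arjevani et al.\ \cite{arjevani}, and the splitting of a chain among workers from \cite{as15,scaman}. Random rotations were applied to parallel algorithms in \cite{woodworth}. The closest argument to ours is that of Tyurin and Richt\'arik \cite{tyurin24}, who follow the progress of a masked chain through a network with delays and obtain bounds that are tight up to logarithmic factors. Our additions are a family of networks with the slowest ball growth that the spectral gap permits, and a counting argument that retains the logarithm.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Result & Type & Rounds, in units of $L\Delta/\epsilon^2$\\
\midrule
K-GT \cite{kgt} & upper & $N/m+\tau^4\sqrt N+\tau^4$\\
LED \cite{led} & upper & $N/m+\tau\sqrt N+\tau^2$\\
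LMT \cite{lmt} & upper & $N/m+\sqrt{\tau N}+\tau$\\
DeFacto \cite{lu} & upper & $N/m+\diam(\Gc)$\\
DeTAG \cite{lu} & upper & $N/m+\tau\ln\big(m\varsigma_0/(\epsilon\sqrt{L\Delta})\big)$\\
\cite{lu,yuan} & lower & $N/m+\tau$\\
\midrule
This paper & upper and lower & $N/m+\tau\ln(e+N/\tau^2)$\\
\bottomrule
\end{tabular}
\caption{Round complexities up to constants, for $\lambda\ge1/e$, $\tau=(1-\lambda)^{-1/2}\le m$ and $L\Delta/\epsilon^2\ge\ln(em)$. Here $N=\sigma^2/(K\epsilon^2)$, and $\varsigma_0$ is the gradient dissimilarity at the initial point. The diameter of the graph $\Gc$ can be of order $\tau\ln(em/\tau)$. The first three rows follow \cite[Table~1]{lmt} and omit the dependence on the initialization.}
\label{tab:compare}
\end{table}

\section{Problem Statement and Algorithm Design}\label{sec:algorithm}

We first fix the computational model and then describe C-FLEET.

\subsection{Decentralized Federated Learning}

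A \emph{network} consists of a connected undirected graph $\Gc$ on $m\ge2$ workers and a symmetric doubly stochastic matrix $\mW$ whose off-diagonal entries are positive exactly on the edges of $\Gc$. Let $\mJ=\frac1m\one\one^\top$, $\mQ=\mI-\mJ$, and $\lambda=\|\mW-\mJ\|_2\in(0,1)$. We define
\begin{align}\label{eq:tau}
\tau\triangleq\min\Big\{m,\frac1{\sqrt{1-\lambda}}\Big\},\qquad
\beta\triangleq\max\Big\{1,\ln\frac1\lambda\Big\},\qquad
\Lambda(z)\triangleq1+\frac{\ln\max\{1,z\}}{\beta}.
\end{align}
For $\lambda\ge1/e$ we have $\beta=1$, and $\Lambda(z)$ is of order $\ln(e+z)$.

All workers start from a common point $\x^0$ and know the network and the problem parameters. In one \emph{round}, worker $i$ makes at most $K$ successive queries. A query at $\x$ returns $\nabla f_i(\x;\zeta)$ for a fresh independent sample $\zeta\sim\mathcal D_i$. The worker then sends one message to each neighbor. Its queries, messages and final output may be arbitrary measurable functions of what it has observed and of a shared random seed. One outer iteration of NET-FLEET has the cost of one round.

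We stack the local models $\x^{(i)}$ as the rows of $\mX\in\Rb^{m\times p}$ and write $\xb$ for their average. Other local variables are treated in the same way. As in \cite[Theorem~1]{netfleet}, the convergence metric is
\begin{align}\label{eq:metric}
\Met(\mX)\triangleq\|\nabla f(\xb)\|^2+\frac{L^2}{m}\sum_{i=1}^m\|\x^{(i)}-\xb\|^2,
\end{align}
where $L$ is the smoothness constant. An output $\mX$ is \emph{$\epsilon^2$-stationary} if $\Eb[\Met(\mX)]\le\epsilon^2$.

\subsection{The C-FLEET Algorithm}

The mixing step of C-FLEET has two stages. For the first, let $r_0=\lceil\tau\rceil-1$ and choose a maximal set of \emph{centers} whose pairwise distances exceed $2r_0$. A breadth-first forest grown from the centers attaches every worker to a nearest center. We call its trees \emph{clusters}. Let $\mPi$ be the matrix that replaces each worker's value by the average over its cluster. It is applied by summing up each tree and broadcasting the result down.

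The second stage is $q$ rounds of Chebyshev gossip. With $\mathcal T_q$ the Chebyshev polynomial of the first kind of degree $q$, the whole step multiplies by
\begin{align}\label{eq:mix}
\mM_q\triangleq P_q(\mW)\,\mPi,\qquad P_q(s)\triangleq\frac{\mathcal T_q(s/\lambda)}{\mathcal T_q(1/\lambda)}.
\end{align}

Algorithm~\ref{alg:main} runs $T$ phases. In each phase, worker $i$ takes $H$ local steps along its stochastic gradient plus a correction $\vc_t^{(i)}$, which estimates $\nabla f-\nabla f_i$. The workers then mix their models and their corrected gradients. We charge $\lceil H/K\rceil$ rounds for the local steps, in addition to every round used for mixing. Thus the budget of $K$ gradients per round is respected. As in NET-FLEET, a message carries at most two vectors in $\Rb^p$.

\begin{algorithm}[t]
\caption{The C-FLEET Algorithm.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Point $\x^0$, step-sizes $\eta$ and $\alpha$, phases $T$, local steps $H$, mixing matrix $\mM$.
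\STATE Each worker sets $\x_0^{(i)}=\x^0$ and averages $H$ stochastic gradients at $\x^0$ to get $\g_{-1}^{(i)}$.
\STATE Compute $\bar\g_{-1}$ over a breadth-first spanning tree, and set $\vc_0^{(i)}=\bar\g_{-1}-\g_{-1}^{(i)}$.
\FOR{$t=0,\dots,T-1$}
\FOR{each worker $i$ in parallel, starting from $\x_{t,0}^{(i)}=\x_t^{(i)}$,}
\FOR{$h=0,\dots,H-1$}
\STATE $\g_{t,h}^{(i)}=\nabla f_i(\x_{t,h}^{(i)};\zeta_{t,h}^{(i)})$ \ and \ $\x_{t,h+1}^{(i)}=\x_{t,h}^{(i)}-\alpha(\g_{t,h}^{(i)}+\vc_t^{(i)})$.
\ENDFOR
\STATE $\g_t^{(i)}=\frac1H\sum_{h=0}^{H-1}\g_{t,h}^{(i)}$ \ and \ $\y_t^{(i)}=\g_t^{(i)}+\vc_t^{(i)}$.
\ENDFOR
\STATE $\mX_{t+1}=\mM(\mX_t-\eta\mY_t)$ \ and \ $\mC_{t+1}=\mM\mY_t-\mG_t$.
\ENDFOR
\STATE Output $\mX_{t,h}$ for a uniformly random pair $(t,h)$ with $0\le t<T$ and $0\le h<H$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Correcting each local update is the idea behind NET-FLEET and SCAFFOLD. The form used here, with phase-averaged gradients and two step-sizes, is the K-GT recursion \cite{kgt} with $\mM$ in place of $\mW$. Working in phases of accelerated gossip follows DeTAG \cite{lu}, and such cluster partitions are standard in distributed computing \cite{kutten}. What we add is the use of $\mPi$ to lower the \emph{rank} of the mixing matrix, and an analysis that lets $q$ depend on the noise level instead of on $m$. Building the trees requires knowledge of the topology, as DeFacto does.
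\end{rem}

\section{Theoretical Performance Analysis}\label{sec:analysis}

We work under the assumptions of \cite{netfleet}.

\begin{assum}\label{as:main}
There are constants $L,\Delta>0$ and $\sigma\ge0$ such that:
\begin{enumerate}
\item[(1)] $f(\x^0)-\inf f\le\Delta$;
\item[(2)] each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz;
\item[(3)] $\Eb[\nabla f_i(\x;\zeta)]=\nabla f_i(\x)$ and $\Eb\|\nabla f_i(\x;\zeta)-\nabla f_i(\x)\|^2\le\sigma^2$ for all $i$ and $\x$.
\end{enumerate}
\end{assum}

For a target accuracy $\epsilon>0$, define
\begin{align}\label{eq:Seps}
N\triangleq\frac{\sigma^2}{K\epsilon^2},\qquad
S_\epsilon\triangleq\frac{L\Delta}{\epsilon^2}\left[\frac Nm+\tau\Lambda\Big(\frac N{\tau^2}\Big)\right]+\tau\Lambda\Big(\frac m\tau\Big).
\end{align}
Smoothness gives $\|\nabla f(\x^0)\|^2\le2L\Delta$, so the initial point is already $\epsilon^2$-stationary if $\epsilon^2>2L\Delta$.

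\begin{thm}[Convergence of C-FLEET]\label{thm:upper}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item[(a)] Suppose that $\mM\one=\mM^\top\one=\one$ and $\|\mM-\mJ\|_2\le\frac12$, and put $\nu=\|\mM\|_F^2/m$. If $0<\eta\le\frac1{20L}$ and $0\le\alpha\le\eta\sqrt\nu/H$, then Algorithm~\ref{alg:main} satisfies
\begin{align}\label{eq:rate}
\frac1{TH}\sum_{t=0}^{T-1}\sum_{h=0}^{H-1}\Eb[\Met(\mX_{t,h})]\le\frac{4\Delta}{\eta T}+\frac{4L\eta\sigma^2}{mH}+\frac{6800L^2\eta^2\nu\sigma^2}{H}.
\end{align}
\item[(b)] There is an absolute constant $C\ge1$ with the following property. On any network and for any $\epsilon^2\le2L\Delta$, take $\mM=\mM_q$, any $\alpha$ allowed in (a), and
\[
q=\Big\lceil2\tau\Lambda\Big(\frac N{\tau^2}\Big)\Big\rceil,\quad
H=K\Big\lceil\frac{36N}m+3\tau\Big\rceil,\quad
T=\Big\lceil\frac{160L\Delta}{\epsilon^2}\Big\rceil,\quad
\eta=\frac1{20L}.
\]
Then Algorithm~\ref{alg:main} returns an $\epsilon^2$-stationary point within $CS_\epsilon$ rounds.
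\end{enumerate}
\end{thm}

\begin{thm}[Matching Lower Bound]\label{thm:lower}
There is an absolute constant $c\in(0,1)$ such that, for every $m\ge2$ and $\lambda\in(0,1)$, some network with these parameters has the following property. Let $K\ge1$, $\sigma\ge0$, $L,\Delta>0$ and $0<\epsilon^2\le cL\Delta$. For every randomized algorithm that uses $S\le cS_\epsilon$ rounds, there is an instance satisfying Assumption~\ref{as:main}, in a sufficiently large dimension $p$, on which its output has $\Eb\|\nabla f(\xb)\|^2>\epsilon^2$.
\end{thm}

We make four comments on these theorems. First, the logarithm in $S_\epsilon$ can determine the complexity. Take $\lambda=1/2$ and $N=m$. The lower bound of \cite{lu,yuan} is then of order $L\Delta/\epsilon^2$, whereas the true complexity is of order $(L\Delta/\epsilon^2)\ln m$.

Second, in the regime of Table~\ref{tab:compare}, the noiseless complexity $O(\tau L\Delta/\epsilon^2)$ is achievable in the worst case if and only if $N=O(\tau^2)$, that is,
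\[
K=\Omega\big((1-\lambda)\sigma^2/\epsilon^2\big).
\]
This threshold is smaller than the one for LMT \cite{lmt} by a factor of $\tau$. For example, when $N=m=\tau^2$, our entry in Table~\ref{tab:compare} is $O(\tau)$, while each earlier upper bound is at least of order $\tau\ln\tau$ in the worst case.

Third, the last term of $S_\epsilon$ is paid once, for the exact average in Line~2. In return, \eqref{eq:rate} has no term for the initial disagreement of the gradients, which does appear in \cite[Theorem~1]{netfleet}. By Theorem~\ref{thm:lower}, any guarantee that is uniform over heterogeneity must pay this cost.

Fourth, the local step-size in Theorem~\ref{thm:upper} is small, and $\alpha=0$ is allowed. The gain from $K$ therefore comes from averaging noise. Theorem~\ref{thm:lower} shows that, under Assumption~\ref{as:main} alone, no other use of local updates does better in the worst case.

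\begin{cor}[Linear Speedup]\label{cor:speedup}
Let $\sigma>0$, and define
\[
\epsilon_S^2\triangleq\sqrt{\frac{L\Delta\sigma^2}{mKS}},\qquad
S_0\triangleq\frac{L\Delta}{\sigma^2}\,mK\tau^2\Lambda\Big(\frac m\tau\Big)^2.
\]
\begin{enumerate}
\item[(a)] If $S\ge S_0$, then on every network either the initial point or the output of C-FLEET, tuned to use at most $S$ rounds, satisfies $\Eb[\Met(\mX)]\le5C\epsilon_S^2$.
\item[(b)] Let $A\ge1$ and $A\epsilon_S^2\le cL\Delta$. Suppose that an $S$-round algorithm guarantees $\Eb\|\nabla f(\xb)\|^2\le A\epsilon_S^2$ under Assumption~\ref{as:main} on the network of Theorem~\ref{thm:lower}. Then $S\ge c_AS_0$, where $c_A>0$ depends only on $A$.
\end{enumerate}
\end{cor}

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

For a sequence of random $m\times p$ matrices $(\mA_t)$, define the norm $\|\cdot\|_*$ by
\[
\|\mA_t\|_*^2\triangleq\frac1{mT}\sum_{t=0}^{T-1}\Eb\|\mA_t\|_F^2.
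\]
Let $\nabla F(\mX)$ be the matrix with rows $\nabla f_i(\x^{(i)})$, and let $\mD_t=\frac1H\sum_{h<H}\nabla F(\mX_{t,h})$. We track the consensus error, the local drift, and the size of the mean direction:
\[
e_c\triangleq\|\mQ\mX_t\|_*,\qquad e_d\triangleq\max_{0\le h<H}\|\mX_{t,h}-\mX_t\|_*,\qquad a\triangleq\|\mJ\mD_t\|_*.
\]
The first step is a descent inequality for the average model.

\begin{lem}\label{lem:descent}
Under the conditions of Theorem~\ref{thm:upper}(a),
\[
\frac1T\sum_{t=0}^{T-1}\Eb\|\nabla f(\xb_t)\|^2\le\frac{2\Delta}{\eta T}-(1-2L\eta)a^2+L^2(e_c+e_d)^2+\frac{2L\eta\sigma^2}{mH}.
\]
\end{lem}

Next we bound the two errors. Changes in the true gradients are controlled by the spectral norm of $\mM-\mJ$. The noise is uncorrelated across workers, so it is controlled by the Frobenius norm.

\begin{lem}\label{lem:consensus}
Under the conditions of Theorem~\ref{thm:upper}(a), $e_c+e_d\le\eta\big(3a+29\sigma\sqrt{\nu/H}\big)$.
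\end{lem}

These two lemmas give part (a). For part (b) we need the quality and the cost of the mixing step. The factor $1/\tau$ below is the contribution of the clusters.

\begin{lem}\label{lem:mix}
Let $z\ge0$, $q=\lceil2\tau\Lambda(z)\rceil$ and $\varrho=2e^{-2}\max\{1,z\}^{-2}$. Then $\mM_q\one=\mM_q^\top\one=\one$,
\[
\|\mM_q-\mJ\|_2\le\varrho,\qquad\frac1m\|\mM_q\|_F^2\le\frac1m+\frac{\varrho^2}\tau,
\]
and $\mM_q$ can be applied in at most $4\tau+q$ rounds. Moreover, $\diam(\Gc)\le5\tau\Lambda(m/\tau)$.
\end{lem}

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

The hard objective hides a sequence of directions that must be discovered in order. A query reveals the next direction with a small probability, and only to a worker that knows the previous one. After each discovery, the news must therefore spread to many workers before another discovery becomes likely.

We describe this by a \emph{level process}. Its data are a length $n\ge1$, a probability $\delta\in(0,1]$, a root worker $o$, and sets $\Ac_1,\dots,\Ac_n$ of at least $m/6$ workers each. Initially $o$ has level $0$ and all other workers have level $-1$. In each round, every worker tosses $K$ independent coins in succession, each with success probability $\delta$. A success raises the level of worker $i$ from $k$ to $k+1$ if $0\le k<n$ and $i\in\Ac_{k+1}$, and has no effect otherwise. At the end of the round, each worker takes the largest level among itself and its neighbors. Let $\mathsf p(S)$ be the probability that some worker reaches level $n$ within $S$ rounds. This process does not depend on any algorithm.

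\begin{lem}\label{lem:reduction}
There is an absolute constant $C_1\ge1$ such that the following holds on every network. Suppose that
\begin{align}\label{eq:ndelta}
n=\Big\lfloor\frac{L\Delta}{16C_1^2\epsilon^2}\Big\rfloor\ge1,\qquad\frac1\delta=1+\frac{\sigma^2}{16C_1\epsilon^2},
\end{align}
and that $\mathsf p(S)\le\frac12$ for some choice of $o,\Ac_1,\dots,\Ac_n$. Then every $S$-round algorithm has $\Eb\|\nabla f(\xb)\|^2>\epsilon^2$ on some instance satisfying Assumption~\ref{as:main}.
\end{lem}

To slow the process down, we need a network with small balls. We obtain it by replacing each vertex of an expander by a path with about $\tau$ workers.

\begin{lem}\label{lem:network}
There is an absolute constant $\kappa\ge5$ such that, for all $m\ge2$ and $\lambda\in(0,1)$, some network with these parameters satisfies:
\begin{enumerate}
\item[(i)] every ball of radius $r\ge0$ contains at most $60\tau e^{\kappa\beta r/\tau}$ workers;
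\item[(ii)] there are sets $\Ac,\Bc$ of at least $m/6$ workers each with $\dist(\Ac,\Bc)\ge\tau/\kappa$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:speed}
On the network of Lemma~\ref{lem:network}, one can choose $o,\Ac_1,\dots,\Ac_n$ so that $\mathsf p(S)\le\frac12$ whenever
\begin{align}\label{eq:Sstar}
S\le S_*\triangleq\max\left\{\frac{n\tau}\kappa,\ \frac n{2\delta mK},\ \frac{n\tau}{(\kappa+1)\beta}\ln\frac1{240\delta K\tau^2},\ \frac\tau{\kappa\beta}\ln\frac m{120\tau}\right\}.
\end{align}
\end{lem}

Substituting \eqref{eq:ndelta} into \eqref{eq:Sstar} gives $S_\epsilon=O(S_*)$, and Theorem~\ref{thm:lower} follows.

\section{Conclusion}\label{sec:conclusion}

We determined, up to absolute constants, the worst-case round complexity of fully decentralized FL under the assumptions of NET-FLEET. C-FLEET attains it on every network, and the lower bound shows that a logarithmic factor caused jointly by noise and topology is unavoidable. The lower bound concerns high dimensions and the worst network with given $m$ and $\lambda$. Particular networks can be easier, and the exact complexity of each fixed graph remains open. Our study is theoretical, and we have not optimized the constants.

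\begin{thebibliography}{99}\small

\bibitem{led} S.~A. Alghunaim. Local exact-diffusion for decentralized optimization and learning. \emph{IEEE Transactions on Automatic Control}, 2024.

\bibitem{alon} N.~Alon. Explicit expanders of every degree and size. \emph{Combinatorica}, 41, 2021.

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.

\bibitem{as15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem{chen} H.~Chen, K.~Wei, and L.~Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.

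\bibitem{chung} F.~R.~K. Chung, V.~Faber, and T.~A. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM Journal on Discrete Mathematics}, 7, 1994.

\bibitem{lmt} K.~Huang and S.~Pu. Distributed stochastic momentum tracking with local updates: Achieving optimal communication complexities. arXiv:2510.24155.

\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In \emph{ICML}, 2020.

\bibitem{kutten} S.~Kutten and D.~Peleg. Fast distributed construction of small $k$-dominating sets and applications. \emph{Journal of Algorithms}, 28, 1998.

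\bibitem{kgt} Y.~Liu, T.~Lin, A.~Koloskova, and S.~U. Stich. Decentralized gradient tracking with local steps. \emph{Optimization Methods and Software}; arXiv:2301.01313.

\bibitem{lu} Y.~Lu and C.~De~Sa. Optimal complexity in decentralized training. In \emph{ICML}, 2021; arXiv:2006.08085.

\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.

\bibitem{tyurin26} A.~Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

\bibitem{tyurin24} A.~Tyurin and P.~Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. In \emph{NeurIPS}, 2024.

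\bibitem{wang} M.~Wang, Z.~Liu, and L.~Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435, 2026.

\bibitem{woodworth} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In \emph{NeurIPS}, 2018.

\bibitem{yuan} K.~Yuan, X.~Huang, Y.~Chen, X.~Zhang, Y.~Zhang, and P.~Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. In \emph{NeurIPS}, 2022; arXiv:2210.07863.

\bibitem{netfleet} X.~Zhang, M.~Fang, Z.~Liu, H.~Yang, J.~Liu, and Z.~Zhu. NET-FLEET: Achieving linear convergence speedup for fully decentralized federated learning with heterogeneous data. In \emph{MobiHoc}, 2022; arXiv:2208.08490.

\end{thebibliography}

\appendix
\section{Proof of Main Results}\label{sec:proofs}

We first collect some facts about Algorithm~\ref{alg:main}. Put $\mE=\mM-\mJ$. Then $\mE\mJ=\mJ\mE=0$ and $\mQ\mM=\mE=\mE\mQ$. Also $\|\mM\|_F^2=1+\|\mE\|_F^2$, so $1/m\le\nu\le1$.

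Since $\mJ\mC_0=0$ and $\mJ\mC_{t+1}=\mJ(\mY_t-\mG_t)=\mJ\mC_t$, we have
\begin{align}\label{eq:mean}
\mJ\mY_t=\mJ\mG_t,\qquad\xb_{t+1}=\xb_t-\eta\bar\g_t.
\end{align}

Set $\mX_{-1}=\mX_0$ and $\mD_{-1}=\nabla F(\mX_0)$. Define the noise matrices $\mXi_{t,h}=\mG_{t,h}-\nabla F(\mX_{t,h})$ and $\mXi_t=\mG_t-\mD_t$. Noise vectors from distinct queries are orthogonal in $L^2$. Indeed, each has conditional mean zero given all earlier steps, and those from the same step are conditionally independent. Hence, for any fixed $m\times m$ matrix $\mA$ and all $t\ge-1$,
\begin{align}\label{eq:noise}
\Eb\|\mA\mXi_t\|_F^2\le\|\mA\|_F^2\,\sigma^2/H.
\end{align}
By induction, all iterates have finite second moments, so every norm below is finite.

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Let $\db_t$ be the average of the rows of $\mD_t$. The vector $\bar\g_t-\db_t$ has mean zero given $\xb_t$. By \eqref{eq:noise} with $\mA=\mJ$, its second moment is at most $\sigma^2/(mH)$. Smoothness and \eqref{eq:mean} give
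\[
\Eb f(\xb_{t+1})\le\Eb f(\xb_t)-\eta\Eb\langle\nabla f(\xb_t),\db_t\rangle+L\eta^2\Big(\Eb\|\db_t\|^2+\frac{\sigma^2}{mH}\Big).
\]
We expand the inner product as
\[
2\langle\nabla f(\xb_t),\db_t\rangle=\|\nabla f(\xb_t)\|^2+\|\db_t\|^2-\|\nabla f(\xb_t)-\db_t\|^2.
\]
The vector $\nabla f(\xb_t)-\db_t$ is the average of the rows of $\nabla F(\mJ\mX_t)-\mD_t$. Therefore
\[
\frac1T\sum_{t=0}^{T-1}\Eb\|\nabla f(\xb_t)-\db_t\|^2\le\|\nabla F(\mJ\mX_t)-\mD_t\|_*^2\le L^2(e_c+e_d)^2.
\]
Also $\frac1T\sum_t\Eb\|\db_t\|^2=a^2$. Summing the first inequality over $t$ and multiplying by $2/(\eta T)$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:consensus}}

\begin{proof}
Write $\tilde\sigma=\sigma\sqrt{\nu/H}$ and $v=\|\mD_t-\mD_{t-1}\|_*$. We repeatedly use that $\|\mA_{t-1}\|_*\le\|\mA_t\|_*$ whenever $\mA_{-1}=0$.

\emph{Consensus error.} Let $\mV_t=\mE\mY_t$ for $t\ge0$, and $\mV_{-1}=0$. By \eqref{eq:mean} and the initialization, $\mC_t=\mV_{t-1}-\mQ\mG_{t-1}$ for all $t\ge0$. Thus, for $t\ge0$,
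\[
\mV_t=\mE\mV_{t-1}+\mE(\mG_t-\mG_{t-1}),\qquad\mQ\mX_t=\mE\mQ\mX_{t-1}-\eta\mV_{t-1}.
\]
From $\|\mE\|_2\le\frac12$ and \eqref{eq:noise}, we get $\|\mE(\mG_t-\mG_{t-1})\|_*\le v/2+2\tilde\sigma$. Taking norms in the two recursions and rearranging gives
\begin{align}\label{eq:ec}
\|\mV_t\|_*\le v+4\tilde\sigma,\qquad e_c\le2\eta\|\mV_t\|_*\le\eta(2v+8\tilde\sigma).
\end{align}

\emph{Local drift.} We have $\mX_{t,h}-\mX_t=-\alpha\sum_{k<h}(\nabla F(\mX_{t,k})+\mC_t)-\alpha\sum_{k<h}\mXi_{t,k}$, where
\[
\nabla F(\mX_{t,k})+\mC_t=\big(\nabla F(\mX_{t,k})-\mD_t\big)+\mJ\mD_t+\mQ(\mD_t-\mD_{t-1})+\mV_{t-1}-\mQ\mXi_{t-1}.
\]
The five terms on the right have $\|\cdot\|_*$-norms at most $2Le_d$, $a$, $v$, $v+4\tilde\sigma$ and $\sigma/\sqrt H$, respectively. By orthogonality, $\|\sum_{k<h}\mXi_{t,k}\|_*\le\sigma\sqrt H$. Since $\alpha H\le\eta\sqrt\nu\le\eta$,
\begin{align}\label{eq:ed}
e_d\le\alpha H\Big(2Le_d+a+2v+4\tilde\sigma+\frac{2\sigma}{\sqrt H}\Big)\le\eta(2Le_d+a+2v+6\tilde\sigma).
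\end{align}

\emph{Gradient variation.} Smoothness gives $v\le2Le_d+L\|\mX_t-\mX_{t-1}\|_*$. By \eqref{eq:mean}, \eqref{eq:noise} and $\nu\ge1/m$,
\[
\|\mX_t-\mX_{t-1}\|_*\le2e_c+\eta\|\mJ\mG_t\|_*\le2e_c+\eta(a+\tilde\sigma).
\]
As $L\eta\le1/20$, it follows that $v\le2L(e_c+e_d)+(a+\tilde\sigma)/20$.

Adding \eqref{eq:ec} and \eqref{eq:ed} and inserting this bound, we obtain
\[
e_c+e_d\le\eta(2Le_d+a+4v+14\tilde\sigma)\le10L\eta(e_c+e_d)+\eta(1.2a+14.2\tilde\sigma).
\]
The lemma follows because $10L\eta\le\frac12$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}

\begin{proof}
Since $\Gc$ is connected and $r_0+1\le m$, every ball of radius $r_0$ contains at least $r_0+1\ge\tau$ workers. A worker within distance $r_0$ of a center has that center as its unique nearest one. So every cluster has at least $\tau$ workers, and $\mPi$ is an orthogonal projection of rank at most $m/\tau$ with $\mPi\one=\one$.

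By maximality of the set of centers, each tree has depth at most $2r_0$. Hence $\mPi$ takes at most $4r_0\le4\tau$ rounds. The three-term recurrence for $\mathcal T_q$ applies $P_q(\mW)$ in $q$ rounds. Since $P_q(1)=1$, we have $\mM_q\one=\mM_q^\top\one=\one$.

If $\tau=m$, there is one cluster, so $\mM_q=\mJ$. Also $\diam(\Gc)<\tau$, and all claims hold.

Otherwise $\tau=(1-\lambda)^{-1/2}$. Define $\omega>0$ by $\cosh\omega=1/\lambda$. Then $\omega\ge\tanh\omega=\sqrt{1-\lambda^2}\ge1/\tau$ and $\omega\ge\ln(1/\lambda)$, so $\omega\ge\beta/\tau$. Since $|\mathcal T_q|\le1$ on $[-1,1]$,
\[
\|P_q(\mW)-\mJ\|_2\le\frac1{\cosh(q\omega)}\le2e^{-2\beta\Lambda(z)}\le\varrho.
\]
The matrix $\mM_q-\mJ=(P_q(\mW)-\mJ)\mPi$ thus has norm at most $\varrho$ and rank at most $m/\tau$. Its squared Frobenius norm is at most $\varrho^2m/\tau$, which gives the bound on $\|\mM_q\|_F^2$.

For the diameter, we use the polynomial method of \cite{chung}. Take $z=m/\tau$, so that $\varrho<\tau/m$. For any two balls $\Bc_1,\Bc_2$ of radius $r_0$,
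\[
\one_{\Bc_1}^\top P_q(\mW)\one_{\Bc_2}\ge\frac{|\Bc_1||\Bc_2|}m-\varrho\sqrt{|\Bc_1||\Bc_2|}>0.
\]
Hence $\dist(\Bc_1,\Bc_2)\le q$, and $\diam(\Gc)\le2r_0+q\le5\tau\Lambda(m/\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
(a) Let $\Gamma$ be the left-hand side of Lemma~\ref{lem:descent}, and let $u=L(e_c+e_d)$. Splitting $\mX_{t,h}-\mX_t$ into its $\mJ$- and $\mQ$-components gives
\[
\Met(\mX_{t,h})\le2\Met(\mX_t)+\frac{2L^2}m\|\mX_{t,h}-\mX_t\|_F^2.
\]
So the left-hand side of \eqref{eq:rate} is at most $2\Gamma+2L^2(e_c^2+e_d^2)\le2(\Gamma+u^2)$. By Lemma~\ref{lem:consensus}, $2u^2\le L^2\eta^2(36a^2+3364\nu\sigma^2/H)$. Lemma~\ref{lem:descent} then yields
\[
\Gamma+u^2\le\frac{2\Delta}{\eta T}-(1-2L\eta-36L^2\eta^2)a^2+\frac{2L\eta\sigma^2}{mH}+\frac{3364L^2\eta^2\nu\sigma^2}H.
\]
The expression in parentheses is positive for $L\eta\le1/20$. This proves \eqref{eq:rate}.

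(b) Apply Lemma~\ref{lem:mix} with $z=N/\tau^2$. Then $\varrho\le\frac12$ and $\varrho^2z\le4e^{-4}\le\frac1{12}$, so
\[
\nu N\le\frac Nm+\frac\tau{12}\le\frac H{36K}.
\]
With $\eta=1/(20L)$ and $1/m\le\nu$, the right-hand side of \eqref{eq:rate} is at most
\[
\frac{80L\Delta}T+\frac{18\nu\sigma^2}H\le\frac{\epsilon^2}2+\frac{18\nu NK}H\,\epsilon^2\le\epsilon^2.
\]
The number of rounds is at most $(T+1)H/K+T(4\tau+q)+2\diam(\Gc)$. Here $T\le162L\Delta/\epsilon^2$, $H/K\le36N/m+4\tau$, $q\le3\tau\Lambda(N/\tau^2)$ and $\diam(\Gc)\le5\tau\Lambda(m/\tau)$. The total is at most an absolute constant times $S_\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Take $\x^0=0$. We construct a normalized instance and rescale it in the last step.

\emph{Step 1: The instance.} As in \cite{carmon}, let $\Psi(s)=0$ for $s\le\frac12$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>\frac12$. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds$, and put
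\[
\phi(s,t)=\Psi(-s)\Phi(-t)-\Psi(s)\Phi(t).
\]
The following properties are immediate from these formulas:
\begin{enumerate}
\item[(P1)] $\phi$ is smooth, and $\phi$ and its first and second partial derivatives are bounded in absolute value by an absolute constant $C_0\ge1$;
\item[(P2)] $\phi$ and $\nabla\phi$ vanish when $|s|\le\frac12$;
\item[(P3)] $\partial_s\phi\le0$ and $\partial_t\phi=-\Psi(|s|)e^{(1-t^2)/2}\le0$, with $\partial_t\phi\le-1$ when $|s|\ge1\ge|t|$.
\end{enumerate}
For $\z=(z_0,\dots,z_n)$ and $1\le j\le n$, define the continuously differentiable functions
\[
\phi_j(\z)=\phi(z_{j-1},z_j),\qquad\chi_j(\z)=\sum_{l=j}^n(4|z_l|-1)_+^2,\qquad\Theta_j(\z)=(1-\chi_j(\z))_+^2.
\]
Let $V=12C_0\sqrt{n+1}$ and $R=10(V+2)$. For a matrix $\mU=[\vu_0,\dots,\vu_n]\in\Rb^{p\times(n+1)}$ with orthonormal columns, set
\[
\gamma(\x)=(1+\|\x\|^2/R^2)^{-1/2},\qquad\rho(\x)=\gamma(\x)\x,\qquad\z(\x)=\mU^\top\rho(\x).
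\]
Let $w_{ij}=m/|\Ac_j|\le6$ if $i\in\Ac_j$, and $w_{ij}=0$ otherwise. With $\zeta\sim\mathrm{Bernoulli}(\delta)$ and $\z=\z(\x)$, define
\begin{align}\label{eq:hard}
\hat f_i(\x;\zeta)=\frac{\|\x\|^2}{10}-m\,1_{\{i=o\}}\langle\vu_0,\x\rangle+\sum_{j=1}^nw_{ij}\Big[1+\Big(\frac\zeta\delta-1\Big)\Theta_j(\z)\Big]\phi_j(\z).
\end{align}
Let $\hat f_i(\x)=\Eb\hat f_i(\x;\zeta)$. The stochastic gradients are unbiased, the square bracket has mean one, and the global objective is
\[
\hat f(\x)=\frac{\|\x\|^2}{10}-\langle\vu_0,\x\rangle+\sum_{j=1}^n\phi_j(\z(\x)).
\]

\emph{Step 2: Gap, smoothness and variance.} Put $C_1=(108C_0)^2$. The function $\hat f$ attains its minimum, $\hat f(0)=0$, and $\min\hat f\ge-\frac52-C_0n\ge-C_1n$.

We have $\|\rho\|\le R$ and $\nabla\rho=\gamma(\mI-\rho\rho^\top/R^2)$, so $\|\nabla\rho\|_2\le1$. For unit vectors $\mathbf a,\mathbf b$,
\[
\nabla^2\rho(\x)[\mathbf a,\mathbf b]=-\frac{\gamma^3}{R^2}\big(\langle\x,\mathbf a\rangle\mathbf b+\langle\x,\mathbf b\rangle\mathbf a+\langle\mathbf a,\mathbf b\rangle\x\big)+\frac{3\gamma^5}{R^4}\langle\x,\mathbf a\rangle\langle\x,\mathbf b\rangle\x.
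\]
This has norm at most $6/R$, since $\gamma\|\x\|\le R$ and $\gamma\le1$. By (P1), the function $\sum_jw_{ij}\phi_j$ of $\z$ has a gradient of norm at most $V$ and a tridiagonal Hessian of norm at most $24C_0$. By the chain rule, $\nabla\hat f_i$ is Lipschitz with constant $\frac15+24C_0+6V/R\le C_1$.

The gradient of $\Theta_j\phi_j$ vanishes unless $|z_{j-1}|>\frac12$ and $|z_l|<\frac12$ for all $l\ge j$. At any point, this condition holds for at most one $j$. Moreover, $\|\nabla\Theta_j\|=16(1-\chi_j)_+\sqrt{\chi_j}\le16$, so $\|\nabla(\Theta_j\phi_j)\|\le18C_0$. Hence
\[
\Eb\|\nabla\hat f_i(\x;\zeta)-\nabla\hat f_i(\x)\|^2\le(6\cdot18C_0)^2\,\Eb(\zeta/\delta-1)^2=C_1(1/\delta-1).
\]

\emph{Step 3: If $|z_n(\x)|<1$, then $\|\nabla\hat f(\x)\|\ge\frac12$.} Let $\vv=\sum_j\nabla\phi_j(\z)$, so that $\|\vv\|\le V$ and
\[
\nabla\hat f(\x)=\x/5-\vu_0+\nabla\rho(\x)\mU\vv.
\]
If $\|\x\|\ge R/2$, this vector has norm at least $R/10-1-V=1$.

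Otherwise $\gamma\ge2/\sqrt5$ and $\|\z\|\le R/2$. Let $j\ge0$ be the smallest index with $|z_j|<1$. By (P3), $v_j\le0$, and $v_j\le-1$ if $j\ge1$. Therefore
\[
\langle\vu_j,\nabla\hat f(\x)\rangle=\frac{z_j}{5\gamma}-1_{\{j=0\}}+\gamma v_j-\frac{\gamma z_j\langle\z,\vv\rangle}{R^2}\le\frac{\sqrt5}{10}-\frac2{\sqrt5}+\frac1{20}<-\frac12.
\]

\emph{Step 4: What one query reveals.} By adding dummy queries, we may assume that each worker makes exactly $K$ queries per round. We use their samples $\zeta$ as the coins of the level process. Consider a query at $\x$ by worker $i$, whose level is $k$ before the coin is tossed and $k'\in\{k,k+1\}$ afterwards. Call the query \emph{typical} if $|z_l(\x)|<\frac14$ for all $l>k$. We claim that the answer to a typical query is unchanged if the columns $\vu_l$ with $l>k'$ are replaced by zero in \eqref{eq:hard}.

To see this, consider the sum in \eqref{eq:hard} on the open set $\{\z:|z_l|<\frac14\text{ for all }l>k\}$.
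\begin{itemize}
\item The terms with $j\ge k+2$ vanish by (P2).
\item The terms with $j\le k$ depend only on $z_0,\dots,z_k$.
\item If there is a term with $j=k+1$, then $\Theta_j=1$ and the term equals $w_{ij}\zeta\phi_j/\delta$. It is zero unless $k'=k+1$.
\end{itemize}
So on this set the sum depends only on $z_0,\dots,z_{k'}$, and zeroing the other coordinates keeps $\z$ in the set. The linear term occurs only at the root, whose level is always at least $0$. This proves the claim.

\emph{Step 5: Random rotation.} Draw $\mU$ uniformly among matrices with orthonormal columns, independently of the coins and of the seed. Define the \emph{truncated run} of the algorithm by answering every query, typical or not, with the columns beyond $k'$ set to zero. Typicality is still defined using the full matrix $\mU$.

Condition on the coins and the seed, which fixes all levels. By induction over queries and message exchanges, everything that a worker of level $k$ has observed in the truncated run is a function of $\vu_0,\dots,\vu_k$. So is its next query point $\x$. Given these columns, each $\vu_l$ with $l>k$ is uniform on the unit sphere of a subspace of dimension at least $p-n$. Markov's inequality gives
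\[
\Pr\big(|z_l(\x)|\ge\tfrac14\big)\le16\,\Eb\langle\vu_l,\rho(\x)\rangle^2\le\frac{16R^2}{p-n}.
\]
If no worker reaches level $n$, then the average output $\xb$ of the truncated run is a function of $\vu_0,\dots,\vu_{n-1}$, and the same bound holds for $z_n(\xb)$.

Choose $p\ge n+96R^2(n+1)(mKS+1)$. By a union bound, with probability at least $\frac12-\frac16=\frac13$, all queries of the truncated run are typical and $|z_n(\xb)|<\frac14$. On this event, Step~4 and induction show that the true run coincides with the truncated run. By Step~3, the true run has $\Eb\|\nabla\hat f(\xb)\|^2\ge\frac1{12}$. This holds on average over $\mU$, and hence for some fixed $\mU$.

\emph{Step 6: Scaling.} Let $b=4C_1\epsilon/L$ and $f_i(\x;\zeta)=4\epsilon b\,\hat f_i(\x/b;\zeta)$. By Step~2 and \eqref{eq:ndelta}, each $\nabla f_i$ is $L$-Lipschitz, the initial gap is at most $16C_1^2\epsilon^2n/L\le\Delta$, and the variance is at most $16C_1\epsilon^2(1/\delta-1)=\sigma^2$. An algorithm for the scaled instances induces one for the normalized instances. By Step~5, for some $\mU$ its output has $\Eb\|\nabla f(\xb)\|^2\ge16\epsilon^2/12>\epsilon^2$.
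\end{proof}

\subsection{Proof of Lemma~\ref{lem:network}}

We use the existence of expanders of every size. There is an absolute constant $c_0>0$ such that, for each $n_0\ge1$, some connected graph $\mathcal H$ on $n_0$ vertices has maximum degree at most $4$ and satisfies
\begin{align}\label{eq:expander}
c_0\sum_u(\psi_u-\bar\psi)^2\le\sum_{\{u,v\}\in E(\mathcal H)}(\psi_u-\psi_v)^2\qquad\text{for all }\psi\in\Rb^{n_0},
\end{align}
where $\bar\psi$ is the mean of $\psi$. Indeed, by \cite{alon}, for all sufficiently large $n_0$ there is a $4$-regular graph on $n_0$ vertices whose nontrivial adjacency eigenvalues are at most $2\sqrt3+0.1<4$ in absolute value. For the finitely many remaining sizes, take a path.

\begin{proof}
If $m\le5$, take the complete graph, $\mW=\lambda\mI+(1-\lambda)\mJ$, and two distinct singletons $\Ac,\Bc$. Both claims hold for any $\kappa\ge5$.

Now let $m\ge6$ and $\ell=\max\{1,\lfloor\tau/6\rfloor\}$. Then $\tau/12\le\ell\le\tau$ and $6\ell\le m$.

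\emph{The base graph.} Split the workers into $n_0=\lfloor m/(6\ell)\rfloor$ paths, each with between $6\ell$ and $12\ell$ workers. Index the paths by the vertices of $\mathcal H$. Call the positions $\ell,2\ell,3\ell,4\ell$ on a path its \emph{ports}. For each edge $\{u,v\}$ of $\mathcal H$, add a \emph{cross edge} between a port of path $u$ and a port of path $v$, using each port at most once. The resulting graph $\Gc_0$ is connected and has maximum degree at most $3$.

Let $\Ac$ be the set of workers at positions at most $4\ell$, and let $\Bc$ be the set of those at positions above $5\ell$. Then $|\Ac|=4\ell n_0\ge m/3$ and $|\Bc|=m-5\ell n_0\ge m/6$. Their distance in $\Gc_0$ exceeds $\ell$.

A shortest route in $\Gc_0$ takes at least $\ell$ steps between consecutive cross edges. If its length is at most $r$, it therefore uses at most $1+r/\ell$ cross edges. So a ball of radius $r$ meets at most $5^{1+r/\ell}$ paths and contains at most $60\ell\,5^{r/\ell}$ workers.

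\emph{Its spectral gap.} For $\varphi\in\Rb^m$, let $\mathcal E$ be the sum of $(\varphi_i-\varphi_j)^2$ over the edges of $\Gc_0$, and let $\mathcal E_u$ be the part of this sum inside path $u$. Let $\psi_u$ be the value of $\varphi$ at the first worker of path $u$. By Cauchy--Schwarz, $(\varphi_i-\psi_u)^2\le12\ell\mathcal E_u$ for each $i$ on that path. For a cross edge $\{i,j\}$ between paths $u$ and $v$, this gives
\[
(\psi_u-\psi_v)^2\le3\big(12\ell\mathcal E_u+(\varphi_i-\varphi_j)^2+12\ell\mathcal E_v\big).
\]
Summing over the edges of $\mathcal H$ and using \eqref{eq:expander}, we get $\sum_u(\psi_u-\bar\psi)^2\le144\ell\mathcal E/c_0$. Therefore
\[
\sum_{i=1}^m(\varphi_i-\bar\psi)^2\le288\ell^2\mathcal E+24\ell\sum_u(\psi_u-\bar\psi)^2\le\Big(288+\frac{3456}{c_0}\Big)\ell^2\mathcal E.
\]
Let $\mathbf L_0$ be the Laplacian of $\Gc_0$ and $\mW_0=\mI-\mathbf L_0/6$. This matrix is doubly stochastic and positive semidefinite, and its diagonal is positive. The last inequality shows that $\|\mW_0-\mJ\|_2\le1-c_1/\ell^2$ for an absolute constant $c_1\in(0,1)$.

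\emph{Adjusting the gap.} Let $k=\lceil2\beta/c_1\rceil\le3\beta/c_1$. Since $\ell^2\le1/(1-\lambda)$,
\[
\|\mW_0^k-\mJ\|_2\le e^{-2\beta(1-\lambda)}\le\lambda.
\]
The last step uses $\ln(1/\lambda)\le2(1-\lambda)$ if $\lambda\ge\frac12$, and $2(1-\lambda)\ge1$ otherwise. So there is an $s\in[0,1)$ for which $\mW=(1-s)\mW_0^k+s\mI$ has $\|\mW-\mJ\|_2=\lambda$. Its graph $\Gc$ joins the pairs of workers at distance at most $k$ in $\Gc_0$.

Put $\kappa=60/c_1$. A ball of radius $r$ in $\Gc$ has at most $60\ell\,5^{kr/\ell}\le60\tau e^{\kappa\beta r/\tau}$ workers, since $36\ln5<60$. This proves (i). If $\beta=1$, then $\dist(\Ac,\Bc)\ge\ell/k\ge\tau/\kappa$ in $\Gc$. If $\beta>1$, then $\lambda<1/e$ and $\tau<2$, so $\dist(\Ac,\Bc)\ge1\ge\tau/\kappa$. This proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:speed}}

\begin{proof}
Suppose that level $n$ is reached within $S$ rounds. Tracing back how each level was acquired gives $n$ distinct successful coins. The $j$-th of them raises a worker $i_j\in\Ac_j$ from level $j-1$ to level $j$, in some round $s_j$. Put $(i_0,s_0)=(o,1)$ and $r_j=s_j-s_{j-1}$ for $1\le j\le n$. A level travels along at most one edge per round, so
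\begin{align}\label{eq:chain}
\dist(i_{j-1},i_j)\le r_j\quad(1\le j\le n),\qquad r_1+\dots+r_n<S.
\end{align}
We treat the four terms of \eqref{eq:Sstar} in turn.

\emph{First term.} Take $o\in\Bc$, $\Ac_j=\Ac$ for odd $j$, and $\Ac_j=\Bc$ for even $j$. Then \eqref{eq:chain} forces $S>n\tau/\kappa$. So $\mathsf p(S)=0$ for $S\le n\tau/\kappa$.

\emph{Second term.} Take any root, and let every $\Ac_j$ consist of all workers. The expected number of successful coins is $\delta mKS$. Hence $\mathsf p(S)\le\delta mKS/n\le\frac12$ for $S\le n/(2\delta mK)$.

\emph{Third term.} Keep the same choice. Fix $r_1,\dots,r_n\ge0$. By Lemma~\ref{lem:network}(i), at most $\prod_j(60K\tau e^{\kappa\beta r_j/\tau})$ sequences of $n$ distinct coins satisfy \eqref{eq:chain} with these values. Each sequence consists entirely of successes with probability $\delta^n$. Let $\theta=(\kappa+1)\beta/\tau$, and bound the indicator of $\sum_jr_j<S$ by $e^{\theta(S-\sum_jr_j)}$. A union bound gives
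\[
\mathsf p(S)\le e^{\theta S}\Big(60\delta K\tau\sum_{r\ge0}e^{-\beta r/\tau}\Big)^n\le e^{\theta S}(120\delta K\tau^2)^n,
\]
because the series is at most $1+\tau/\beta\le2\tau$. If $S$ is at most the third term of \eqref{eq:Sstar}, then $e^{\theta S}\le(240\delta K\tau^2)^{-n}$, and so $\mathsf p(S)\le2^{-n}$.

\emph{Fourth term.} Take any root. If $S$ is at most the fourth term, then by Lemma~\ref{lem:network}(i) the ball of radius $S$ around $o$ contains at most $m/2$ workers. Let every $\Ac_j$ be its complement. Then $\dist(o,i_1)>S$ contradicts \eqref{eq:chain}, so $\mathsf p(S)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Use the network of Lemma~\ref{lem:network}, and let $c\le1/(16C_1^2)$. The parameters in \eqref{eq:ndelta} then satisfy
\[
n\ge\max\Big\{1,\frac{L\Delta}{32C_1^2\epsilon^2}\Big\},\qquad\frac1{\delta K}\ge\frac N{16C_1}.
\]
Since $\beta\ge1$, the four terms of \eqref{eq:Sstar} give, in order,
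\begin{align*}
n\tau&\le\kappa S_*,&\frac{nN}m&\le32C_1S_*,\\
n\tau\Lambda\Big(\frac N{\tau^2}\Big)&\le(\kappa+1)S_*+n\tau\big(1+\ln(3840C_1)\big),&\tau\Lambda\Big(\frac m\tau\Big)&\le\kappa S_*+\tau(1+\ln120).
\end{align*}
Hence $S_\epsilon\le C_2S_*$ for an absolute constant $C_2$. Take $c=\min\{1/(16C_1^2),1/C_2\}$. Then $S\le cS_\epsilon$ implies $S\le S_*$, and Lemmas~\ref{lem:speed} and~\ref{lem:reduction} complete the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:speedup}}

\begin{proof}
Let $D=\tau\Lambda(m/\tau)$ and $y=\sqrt{\sigma^2S/(mKL\Delta)}$, so that $S/S_0=(y/D)^2$. For $\epsilon^2=A\epsilon_S^2$, we have
\[
\frac Nm=\frac yA,\qquad\frac{L\Delta}{\epsilon^2}=\frac S{Ay}.
\]
We also use the inequality $\Lambda(zz')\le\Lambda(z)+\ln\max\{1,z'\}$.

(a) Take $A=5C$. If $\epsilon^2>2L\Delta$, the initial point suffices. Otherwise, the inequality above with $z=m/\tau$ and $z'=N/(m\tau)$ gives $\tau\Lambda(N/\tau^2)\le D+N/m$. Since $D\le y$,
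\[
S_\epsilon\le\frac{L\Delta}{\epsilon^2}\Big(\frac{2N}m+3D\Big)\le\frac S{Ay}\cdot5y=\frac SC.
\]
Theorem~\ref{thm:upper}(b) gives the claim.

(b) By Theorem~\ref{thm:lower}, $S>cS_\epsilon\ge\frac{cS}{Ay}\,\tau\Lambda(N/\tau^2)$. Thus $y\ge(c/A)\,\tau\Lambda(N/\tau^2)\ge c\tau/A$, which gives $m\tau/N\le A^2/c$. It follows that
\[
D\le\tau\Lambda\Big(\frac N{\tau^2}\Big)+\tau\ln\frac{A^2}c\le\frac Ac\Big(1+\ln\frac{A^2}c\Big)y.
\]
So $S\ge c_AS_0$ with $c_A=(c/A)^2\big(1+\ln(A^2/c)\big)^{-2}$.
\end{proof}

\end{document}
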